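# The Spiral Optimization Algorithm: Sharp Conditions and Step Rates for Full Gradient Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tamura and Yasuda stated that the spiral optimization (SPO) algorithm, with a rotation matrix of period $2n$ and a particular step rate rule, drives the gradient to zero along a subsequence. This paper changes only the step rate rule and proves that the whole gradient sequence tends to zero for every continuously differentiable function with a compact initial level set. For a Lipschitz gradient, accuracy $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations, and convergence is linear if the iterates also accumulate at a nondegenerate local minimizer. Periodicity is replaced by a weaker condition on the matrix and the initial points, without which no step rate rule can guarantee convergence. The change of rule is unavoidable, because the earlier theorem is false for three search points in three dimensions. Moreover, with the earlier three-dimensional matrix and two search points, no rule with bounded rates that sees only which points have been best can guarantee full gradient convergence.**

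***Index Terms*—Convergence, counterexample, direct search, spiral optimization (SPO) algorithm, stationary point, worst-case complexity.**

## I. Introduction

The spiral optimization (SPO) algorithm of Tamura and Yasuda [1] minimizes a function $f:\mathbb R^n\to\mathbb R$ by rotating and rescaling $m$ search points about the best point found so far. This point is called the center and is denoted by $x^\star(k)$. The algorithm is deterministic and uses only comparisons of function values.

Although it originated as a metaheuristic, the algorithm is also a direct search method; see [2], [3] for surveys. For pattern search on a lattice, Torczon [4] proved that the gradients tend to zero along a subsequence. She obtained the full limit when polling is complete and the steps tend to zero. Audet [5] showed by examples that the rationality assumptions of this theory are needed and that nonstationary accumulation points can occur. Under a sufficient decrease test, Vicente [6] proved an $O(\varepsilon^{-2})$ complexity bound, and Dodangeh and Vicente [7] proved linear convergence for strongly convex functions. These results do not cover the SPO algorithm. It accepts every decrease, its points need not lie on a lattice, and each success changes its search directions.

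For the SPO algorithm itself, conditions giving periodic descent directions were found in [8]. The strongest convergence statement that we know of is [9, Th. 2], which builds on those conditions and asserts that
$$\liminf_{k\to\infty}\|\nabla f(x^\star(k))\|=0. \tag{1}$$

However, (1) gives no rate and allows nonstationary accumulation points, and it is asserted only for matrices of period $2n$. Its proof also has a gap when $m\ge3$. This paper establishes the following results.

1. With a new step rate rule, the full limit $\nabla f(x^\star(k))\to0$ holds under the assumptions on $f$ made in [9]. A Lipschitz gradient gives an $O(\varepsilon^{-2})$ bound, and accumulation at a nondegenerate local minimizer then gives linear convergence (Theorem 2).
2. It suffices that the matrix does not have the eigenvalue $1$ and that a rank condition holds. If either requirement fails, every step rate rule fails on some strongly convex quadratic (Theorem 4).
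3. If, in addition, no quotient of distinct eigenvalues is a root of unity, the fixed rates $\sqrt{k/(k+1)}$ already give the full limit and the complexity order in item 1 (Theorem 3).
4. The rule of [9] cannot be kept, since (1) can fail for $n=m=3$ (Theorem 5). For the matrix of [9] with $n=3$ and $m=2$, a rule that depends only on the past center indices needs unbounded rates to guarantee the full limit (Theorem 6).

Section II defines the algorithm, and Section III gives the conditions and the main theorem. Section IV analyzes the dynamics, and Section V proves convergence. Section VI contains concrete settings and the negative results.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_j$ is the $j$th coordinate vector, $\mathbb B(y,c)$ is the closed ball of radius $c$ about $y$, and $\mathbb L:=\{x\mid f(x)\le f(x^\star(0))\}$.

## II. Definition of the SPO Algorithm

This section recalls the algorithm and the setting used in [9].

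### A. Spiral Model

The spiral model with center $x^\star$ and step rate $r>0$ is
$$x(k+1)=x^\star+rR\,(x(k)-x^\star).$$
In [9], $R$ is, up to sign, a product of rotations $R_{i,j}(\theta)$ through an angle $\theta$ in coordinate planes. We allow any orthogonal $n\times n$ matrix.

### B. General SPO Algorithm

**Algorithm 1** (General SPO algorithm [9])

- *Step 0.* Choose $m\ge2$, the matrix $R$, and a rule for the rates $r(k)>0$.
- *Step 1.* Choose distinct points $x_j(0)=p_j$ $(j=1,\dots,m)$. Let $i_0$ be the smallest index minimizing $f(p_j)$. Put $x^\star(0)=p_{i_0}$ and $k=0$.
- *Step 2.* Obtain $r(k)$ from the rule.
- *Step 3.* Put $x_j(k+1)=x^\star(k)+r(k)R\,(x_j(k)-x^\star(k))$ for all $j$.
- *Step 4.* If $\min_jf(x_j(k+1))<f(x^\star(k))$, call iteration $k$ *successful* and let $i_{k+1}$ be the smallest minimizing index. Otherwise let $i_{k+1}=i_k$. Put $x^\star(k+1)=x_{i_{k+1}}(k+1)$.
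- *Step 5.* Increase $k$ by one and return to Step 2.

Define the scale $\gamma(k):=\prod_{s=0}^kr(s)$, with $\gamma(-1):=1$. Induction on Step 3 gives
$$x_j(k+1)-x_i(k+1)=\gamma(k)R^{k+1}(p_j-p_i),\qquad x_{i_k}(k+1)=x^\star(k). \tag{2}$$
In particular, iteration $k$ is successful exactly when $i_{k+1}\ne i_k$. We write $\overline d$ and $\underline d$ for the largest and smallest distances between distinct initial points.

### C. Conventional Setting

The conditions of [9] are as follows.

- **(T1)** $R^{2n}=I$, and for each $i\in\{0,\dots,2n-1\}$ exactly one $j$ in this range satisfies $R^j=-R^i$.
- **(T2)** For each $i$ there is a $j$ such that the vectors $R^l(p_j-p_i)$, $0\le l<2n$, span $\mathbb R^n$.
- **(T3)** $r(k)=1$ during the first $2n$ iterations after the start or the latest success, and $r(k)=h\in(0,1)$ otherwise.

Theorem 2 of [9] asserts (1) under (T1)–(T3) when the values $f(p_j)$ are distinct, the level set of the worst initial point is compact, and $f$ is continuously differentiable near that set.

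## III. Fully Convergent Spiral Optimization Algorithm

This section derives one condition on the search directions and two on the step rate.

### A. Clues to Convergence

Three points have to be secured.

- *Point 1:* A center that stays fixed must be offered a uniform descent direction within a bounded time.
- *Point 2:* Such a direction must be tried at a small scale even if the center index keeps changing.
- *Point 3:* The small scales must tend to zero, but slowly while the search succeeds.

Point 1 is already present in [9]. Point 2 arises because, by (2), a negligible improvement changes the directions tried next. Repeated improvements of this kind can hide a good direction forever. We prevent this by taking some steps so long that they must fail, which lets the rotation advance while the index stays fixed.

### B. Condition From Point 1

*Condition 1:* The matrix and the initial points satisfy:

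1. $\det(I-R)\ne0$;
2. the vectors $R^l(p_j-p_1)$, $0\le l<n$, $2\le j\le m$, span $\mathbb R^n$.

Conditions (T1) and (T2) imply Condition 1. Indeed, (T1) makes $-I$ a power of $R$, and the rank condition follows from (T2) and the Cayley–Hamilton theorem.

We call $R$ *nonresonant* if no quotient of two distinct eigenvalues of $R$ is a root of unity. Part (a) of the next theorem is a form of the classical criterion for controllability with positive inputs [10]; we include a proof.

*Theorem 1:* Suppose that Condition 1 holds.

(a) There are an integer $N\ge1$ and $\sigma>0$ such that, for all $g\in\mathbb R^n$, all $i$, and all $k\ge0$,
$$\min_{0\le l<N}\ \min_j\ g^\top R^{k+l}(p_j-p_i)\le-2\sigma\|g\|. \tag{3}$$

(b) If $R$ is nonresonant, $N$ and $\sigma$ can be chosen to have the following further property. For every $g$ and all indices $j_0,\dots,j_N$, there are $l\in\{1,\dots,N\}$, $i\in\{j_{l-1},j_l\}$, and $j$ with
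$$g^\top R^l(p_j-p_i)\le-\sigma\|g\|. \tag{4}$$

*Proof:* (a) By orthogonality and homogeneity we may take $k=0$ and $\|g\|=1$. Suppose that, for some $g$ and $i$, we have $g^\top R^l(p_j-p_i)\ge0$ for all $j$ and all $l\ge0$. Fix $j$ and call these numbers $s_l$. The partial sums
$$\sum_{l<K}s_l=g^\top(I-R)^{-1}(I-R^K)(p_j-p_i)$$
are bounded, so $s_l\to0$. Since the orthogonal group is compact, $R^{l_t}\to I$ along some sequence $l_t\to\infty$. Hence $s_l=\lim_ts_{l+l_t}=0$ for every $l$. As $j$ was arbitrary, this contradicts the rank condition.

Thus, for each $i$, the open sets $\{g\mid g^\top R^l(p_j-p_i)<0\}$ cover the unit sphere. Finite subcovers give $N$. The left side of (3) is then continuous and negative on the sphere, which gives $\sigma$.

(b) Both properties persist when $N$ increases and $\sigma$ decreases. Suppose that (b) fails for every $N$ with $\sigma=1/N$. A diagonal subsequence yields a unit vector $g$ and an infinite sequence $j_0,j_1,\dots$ such that, for every $l\ge1$, both $j_{l-1}$ and $j_l$ minimize $S_j(l):=g^\top R^lp_j$ over $j$.

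By Lemma A in the Appendix, each sequence $S_i-S_j$ either vanishes identically or has finitely many zeros. For large $l$, the equality $S_{j_{l-1}}(l)=S_{j_l}(l)$ therefore forces $S_{j_{l-1}}\equiv S_{j_l}$. So one fixed index is a minimizer for all large $l$, contrary to (3). ∎

### C. Conditions From Points 2 and 3

We prescribe the scales $\gamma(k)$, which determine the rates. The iterations are grouped into consecutive *rounds* $q=1,2,\dots$, and round $q$ has a parameter $\delta_q>0$.

*Condition 2:* Start with $\Gamma=1$. Iteration $k$ of round $q$ is *wide* if an earlier narrow iteration $s$ of the same round satisfies
$$i_s=i_k,\qquad\|R^s-R^k\|\le\sigma/\overline d. \tag{5}$$
Otherwise it is *narrow*. Set $\gamma(k)=\delta_q$ in a narrow iteration and $\gamma(k)=\Gamma$ in a wide one. Double $\Gamma$ after each successful wide iteration. End the round after $N$ consecutive wide iterations.

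Let $y_q$ be the center at the start of round $q$. We count both $y_q$ and $y_{q+1}$ among the centers of that round. The round *fails* if it has no successful iteration.

*Condition 3:* Choose $a>0$ and $h\in(0,1)$. Let $2^{\nu(q)}$ be the largest power of two dividing $q$. Set $b_1=a$, $\delta_q=2^{-\nu(q)}b_q$, and
$$b_{q+1}=\begin{cases}\min\{hb_q,\ a/\sqrt{q+1}\}&\text{if $q$ is odd and round $q$ fails},\\ \min\{b_q,\ a/\sqrt{q+1}\}&\text{otherwise}.\end{cases}$$

Contraction after failure follows [4], [9]. Steps of order $q^{-1/2}$ were combined with plain comparisons in the randomized method of [11]. The factor $2^{-\nu(q)}$ is needed only in the proof of linear convergence.

### D. Fully Convergent SPO Algorithm

**Algorithm 2** (Fully convergent SPO algorithm)

Run Algorithm 1 with $R$ and $p_1,\dots,p_m$ satisfying Condition 1. In Step 2, use $r(k)=\gamma(k)/\gamma(k-1)$ with $\gamma(k)$ given by Conditions 2 and 3.

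Like (T3), this rule depends on $f$ only through $i_0,\dots,i_k$.

Recall that $f$ is *strictly differentiable* at $\bar x$ with gradient $g$ if $f(u)-f(v)-g^\top(u-v)=o(\|u-v\|)$ as $u,v\to\bar x$. This local hypothesis was used for pattern search in [12]. Let $P$ be the largest number of powers of $R$ whose mutual distances all exceed $\sigma/\overline d$; it is finite by compactness. Put
$$M:=mP,\qquad W:=1+\log_2\max\{1,\operatorname{diam}\mathbb L/\underline d\},\qquad\Delta:=f(x^\star(0))-\inf f.$$

*Theorem 2:* Let $f:\mathbb R^n\to\mathbb R$ have a bounded level set $\mathbb L$, and run Algorithm 2.

(a) Every accumulation point of $\{x^\star(k)\}$ at which $f$ is strictly differentiable is stationary. In particular, if $\mathbb L$ is compact and $f$ is continuously differentiable near $\mathbb L$, then
$$\lim_{k\to\infty}\|\nabla f(x^\star(k))\|=0. \tag{6}$$

(b) Suppose that $f$ has an $L$-Lipschitz gradient on an open set containing all points within distance $aM\overline d$ of $\mathbb L$. For every $\varepsilon>0$, we have $\|\nabla f(x^\star(k))\|\le\varepsilon$ for some
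$$k\le(MN+1)\max\Big\{8(W+1),\frac{C^2}{\varepsilon^2}\Big\},\qquad C:=\max\Big\{\frac{4aLM\overline d^{\,2}}{h\sigma},\frac{8\Delta}{a\sigma}\Big\}.$$

(c) Suppose, in addition to the hypothesis of (b), that $f$ is $C^2$ near an accumulation point $\bar x$ and that $\nabla^2f(\bar x)$ is positive definite. Then $\|x^\star(k)-\bar x\|=O(\tau^k)$ for some $\tau\in(0,1)$.

The assumptions on $f$ in [9] imply those for (6). For nonresonant matrices, wide iterations are not needed for the first two conclusions.

*Theorem 3:* Suppose that Condition 1 holds, $R$ is nonresonant, and $\mathbb L$ is bounded. Run Algorithm 1 with $r(0)=1$ and $r(k)=\sqrt{k/(k+1)}$ for $k\ge1$. Then parts (a) and (b) of Theorem 2 hold with $a=1$, any $h\in(0,1)$, $M=N$, $W=0$, and $\sigma/\sqrt N$ in place of $\sigma$. Here $N$ and $\sigma$ come from Theorem 1(b).

Both theorems are proved in Section V.

## IV. Analysis of Dynamics

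This section studies Algorithm 2, assuming only that $\mathbb L$ is bounded. A round is *regular* if none of its wide iterations is successful.

*Lemma 1:* Each round has at most $M$ narrow iterations and at most $MN+1$ iterations in total. At most $W$ rounds are not regular.

*Proof:* By (5), each of the $m$ indices occurs in at most $P$ narrow iterations of a round. A round starts with a narrow iteration. Its last narrow iteration is followed by $N$ wide ones, and every other narrow iteration by at most $N-1$ consecutive wide ones. This gives the length bound.

By (2), the $t$th successful wide iteration of the run moves the center by at least $2^{t-1}\underline d$. All centers lie in $\mathbb L$, so $t\le W$. ∎

In particular, $\Gamma$ and the search points remain bounded. The next lemma secures Point 2.

*Lemma 2:* Let round $q$ be regular. Its centers and the points generated by its narrow iterations lie in $\mathbb B(y_q,M\overline d\delta_q)$. For every $g$, there are a center $v$ of the round and a point $u$ generated by one of its narrow iterations such that
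$$\|u-v\|\le\overline d\delta_q,\qquad g^\top(u-v)\le-\sigma\delta_q\|g\|. \tag{7}$$

*Proof:* Only narrow iterations move the center, and each generates points within $\overline d\delta_q$ of the current center. Lemma 1 gives the first claim.

The last $N$ iterations $k,\dots,k+N-1$ of the round are wide and unsuccessful, so they share one index $i$. By (3), there are $l<N$ and $j$ with $g^\top R^{k+l+1}(p_j-p_i)\le-2\sigma\|g\|$. Since iteration $k+l$ is wide, some narrow iteration $s$ of the round has $i_s=i$ and $\|R^s-R^{k+l}\|\le\sigma/\overline d$. Hence
$$g^\top R^{s+1}(p_j-p_i)\le-\sigma\|g\|.$$
Take $v=x^\star(s)$ and $u=x_j(s+1)$, and apply (2). ∎

*Lemma 3:* The sequence $b_q$ is nonincreasing, $\delta_q\le b_q\le a/\sqrt q$, and $\delta_q=b_q$ for odd $q$. Let $q_0\le Q$ and $\beta\ge0$. If no round $q\in[q_0,Q)$ with $\delta_q\le\beta$ fails, then
$$b_Q\ge\min\{b_{q_0},\ h\beta,\ a/\sqrt Q\}.$$

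*Proof:* The first statements follow directly from Condition 3. For $q\in[q_0,Q)$, the value $b_{q+1}$ is $b_q$, $a/\sqrt{q+1}$, or $hb_q$ after a failed odd round. In the last case $b_q=\delta_q>\beta$. Induction gives the bound. ∎

## V. Proof of Convergence

We first show that a round at a sufficiently small scale gives a decrease proportional to that scale.

*Proposition 1:* Let round $q$ be regular and let $g\ne0$. Suppose that
$$|f(u)-f(v)-g^\top(u-v)|\le\frac{\sigma\|g\|}{2\overline d}\|u-v\| \tag{8}$$
for all $u,v\in\mathbb B(y_q,M\overline d\delta_q)$. Then
$$f(y_q)-f(y_{q+1})\ge\tfrac12\sigma\delta_q\|g\|. \tag{9}$$

*Proof:* Take $u$ and $v$ from Lemma 2. Step 4 gives $f(y_{q+1})\le f(u)$ and $f(v)\le f(y_q)$. By (7) and (8), $f(u)-f(v)\le-\frac12\sigma\delta_q\|g\|$. ∎

*Lemma 4:* Assume the hypothesis of Theorem 2(b), and put $\lambda:=\sigma/(2LM\overline d^{\,2})$.

(a) If $\delta_q\le\lambda\|\nabla f(y_q)\|$, then round $q$ does not fail. If it is also regular, (9) holds with $g=\nabla f(y_q)$.

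(b) If $Q\ge\max\{8(W+1),\,4q_0,\,(a/b_{q_0})^2\}$, then
$$\min_{q_0\le q\le Q}\|\nabla f(y_q)\|\le C/\sqrt Q.$$

*Proof:* (a) On $\mathbb B(y_q,M\overline d\delta_q)$, the gradient differs from $g=\nabla f(y_q)$ by at most $LM\overline d\delta_q\le\sigma\|g\|/(2\overline d)$. The mean value theorem gives (8), so Proposition 1 applies to a regular round. Any other round contains a success by definition.

(b) Call the minimum $\varepsilon$. Since $C\ge2a/(h\lambda)$, we may assume $\varepsilon>2a/(h\lambda\sqrt Q)$. Part (a) and Lemma 3 with $\beta=\lambda\varepsilon$ give $b_Q\ge a/\sqrt Q$. Every odd $q\in[Q/4,Q]$ therefore satisfies
$$a/\sqrt Q\le\delta_q\le2a/\sqrt Q\le\lambda\varepsilon.$$
At least $3Q/8-1-W\ge Q/4$ of these rounds are regular. Summing (9) over them yields
$$\Delta\ge\frac Q4\cdot\frac{\sigma a\varepsilon}{2\sqrt Q}.$$
Thus $\varepsilon\le8\Delta/(a\sigma\sqrt Q)\le C/\sqrt Q$. ∎

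*Proof of Theorem 2(a):* We use the standard comparison of path length with decrease. Suppose that $f$ is strictly differentiable at an accumulation point $\bar x$, with gradient $g\ne0$. Then $f$ is continuous at $\bar x$, so $f(x^\star(k))$ decreases to $f(\bar x)$. By Lemmas 1–3, $\bar x$ is also an accumulation point of $\{y_q\}$.

Choose $\eta>0$ such that (8) holds on $\mathbb B(\bar x,3\eta)$, and put $K=2M\overline d/(\sigma\|g\|)$. Choose $q_0$ such that every round $q\ge q_0$ is regular with $M\overline d\delta_q\le\eta$, and
$$\|y_{q_0}-\bar x\|\le\eta,\qquad K\big(f(y_{q_0})-f(\bar x)\big)\le\eta.$$
If $q\ge q_0$ and $y_q\in\mathbb B(\bar x,2\eta)$, then Lemma 2 and Proposition 1 give
$$\|y_{q+1}-y_q\|\le M\overline d\delta_q\le K\big(f(y_q)-f(y_{q+1})\big). \tag{10}$$
Summing (10) shows by induction that $y_q\in\mathbb B(\bar x,2\eta)$ for all $q\ge q_0$. Hence none of these rounds fails, and $\sum_q\delta_q<\infty$.

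Lemma 3 with large $\beta$ now gives $\delta_q\ge\min\{b_{q_0},a/\sqrt q\}$ for odd $q\ge q_0$. This contradicts summability and proves the first statement.

Under the additional assumptions for (6), all accumulation points lie in $\mathbb L$, where $f$ is strictly differentiable. They are therefore stationary. Compactness and the continuity of $\nabla f$ give (6). ∎

*Proof of Theorem 2(b):* Apply Lemma 4(b) with $q_0=1$ and $Q=\lceil\max\{8(W+1),C^2/\varepsilon^2\}\rceil$. By Lemma 1, $y_Q$ is reached within $(Q-1)(MN+1)$ iterations. ∎

*Proof of Theorem 2(c):* The proof has three steps.

*Step 1: Localization.* By (a), $\nabla f(\bar x)=0$. Local strong convexity gives $\mu,\eta>0$ such that
$$\frac\mu2\|x-\bar x\|^2\le f(x)-f(\bar x)\le\frac{\|\nabla f(x)\|^2}{2\mu}\qquad(x\in\mathbb B(\bar x,2\eta)). \tag{11}$$
For large $k$, the center moves by less than $\eta$ per iteration and $0\le f(x^\star(k))-f(\bar x)<\mu\eta^2/2$. By (11), such a center in $\mathbb B(\bar x,\eta)$ has its successor in the same ball. So there is a $q_0$ from which on all rounds are regular and all centers lie in this ball.

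For $q\ge q_0$, put $\rho_q:=\sqrt{f(y_q)-f(\bar x)}$, a nonincreasing sequence. Define
$$A=\lambda\sqrt{2\mu},\qquad B=2\sqrt{2/\mu}\,/\,\underline d,\qquad c=\sigma\sqrt{\mu/2}.$$
Lemma 4(a) and (11) give
$$\delta_q\le A\rho_q\ \Longrightarrow\ \rho_q^2-\rho_{q+1}^2\ge c\,\delta_q\rho_q. \tag{12}$$
All centers of round $q$ lie within $\sqrt{2/\mu}\,\rho_q$ of $\bar x$, and a success moves the center by at least $\underline d\delta_q$. Thus
$$\text{round $q$ does not fail}\ \Longrightarrow\ \delta_q\le B\rho_q. \tag{13}$$

*Step 2: The scale controls the error.* Lemma 4(b), (11), and monotonicity give $\rho_Q=O(Q^{-1/2})$. By (12), Lemma 3 applies with $\beta=A\rho_Q$, so
$$b_Q\ge\min\{b_{q_0},\ hA\rho_Q,\ a/\sqrt Q\}.$$
Consequently, $\rho_q\le c_1b_q$ for all $q\ge q_0$ and some constant $c_1$.

*Step 3: The scale decreases geometrically.* Suppose that $b_{q+T}>hb_q$, where $q\ge q_0$ and $T\ge2$. Then no odd round in $[q,q+T)$ fails. Applying (13) to the last of them shows that
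$$\rho_s>hb_q/B\qquad(q\le s\le q+T-2).$$
Fix an integer $\nu_0\ge0$ with $2^{-\nu_0}\le Ah/B$. Each $s$ in this range with $\nu(s)=\nu_0$ satisfies $h2^{-\nu_0}b_q<\delta_s\le A\rho_s$. By (12),
$$\rho_s^2-\rho_{s+1}^2\ge ch^22^{-\nu_0}b_q^2/B.$$
Since $\rho_q^2\le c_1^2b_q^2$, there are at most $2^{\nu_0}Bc_1^2/(ch^2)$ such $s$. Any $2^{\nu_0+1}$ consecutive positive integers contain an $s$ with $\nu(s)=\nu_0$, so $T$ is bounded independently of $q$.

Hence $b_{q+T_0}\le hb_q$ for a fixed $T_0$ and all $q\ge q_0$. Step 2, (11), and the bound on the length of a round complete the proof. ∎

*Proof of Theorem 3:* Here $\gamma(k)=(k+1)^{-1/2}$. Let round $q$ consist of iterations $(q-1)N,\dots,qN-1$, regard them all as narrow, and put $b_q=\delta_q=q^{-1/2}$. Throughout the round,
$$\delta_q/\sqrt N\le\gamma(k)\le\delta_q.$$
The conclusions of Lemmas 1 and 3 and the first claim of Lemma 2 clearly hold with $M=N$, $W=0$, and $a=1$.

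To obtain (7), let $k=(q-1)N$. Apply Theorem 1(b) to the vector $(R^k)^\top g$ and the indices $j_l=i_{k+l}$. For the resulting $l,i,j$, put $u=x_j(k+l)$ and $v=x_i(k+l)$. By (2), $v$ is either $x^\star(k+l-1)$ or $x^\star(k+l)$, and (7) holds with $\sigma/\sqrt N$ in place of $\sigma$.

Proposition 1, Lemma 4, and parts (a) and (b) of Theorem 2 use the step rate rule only through Lemmas 1–3. Their proofs therefore apply unchanged. ∎

## VI. Settings and Sharpness

This section gives concrete settings and then shows which requirements cannot be dropped.

### A. Setting Methods

*1) Periodic Setting:* Under (T1) and (T2), we may take $N=2n$ in (3). Since $\sigma$ may be decreased, (5) can be replaced by the test
$$i_s=i_k,\qquad s\equiv k\pmod{2n}.$$
Algorithm 2 then needs only a table of $2nm$ flags, and a round has at most $4n^2m+1$ iterations.

*2) Nonresonant Setting:* Let $\theta/\pi$ be irrational and set
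$$R=(-1)^n\prod_{l=1}^{\lfloor n/2\rfloor}R_{2l-1,2l}(\theta)^l.$$
The eigenvalues are $(-1)^ne^{\mathrm il\theta}$ for $n$ distinct integers $l$, with $l=0$ occurring only for odd $n$. They are simple and differ from $1$, and $R$ is nonresonant. If $p_2-p_1$ has no zero coordinate, it has a nonzero component along every eigenvector, which gives the rank condition. Theorem 3 then applies, even with $m=2$.

### B. Necessity of Condition 1

*Theorem 4:* If Condition 1 fails, there is a point $z$ such that, for $f(x)=\|x-z\|^2$ and every sequence of positive rates, Algorithm 1 has $\inf_k\|\nabla f(x^\star(k))\|>0$.

*Proof:* If the rank condition fails, its vectors span a proper $R$-invariant subspace $V$. By (2), all search points remain in $p_1+V$. Choose $z$ outside this set.

Otherwise $Rv=v$ for some unit vector $v$. Choose $i$ maximizing $v^\top p_i$, and put $z=p_i+v$. The half-space $\{x\mid v^\top(x-p_i)\le0\}$ contains all initial points, and $p_i$ is its unique nearest point to $z$. So $p_i$ is the initial center. Since $v^\top R^{k+1}=v^\top$, all points generated from this center lie in the half-space. The center never moves. ∎

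Thus Condition 1 is necessary and sufficient for the existence of a step rate rule that guarantees (6), or even (1), for all $C^1$ functions with compact level sets. For odd $n$, it excludes every $R$ of determinant $1$.

### C. Necessity of a New Step Rate Rule

The following examples are in the spirit of Audet's examples for pattern search [5]. We prescribe the run first and construct $f$ afterward.

Let $n=3$ and take the matrix of [9, eq. (40)]:
$$Re_1=e_2,\qquad Re_2=e_3,\qquad Re_3=-e_1. \tag{14}$$
Let $p_j=-t_je_3$, where the $t_j$ are distinct and $t_1=0$. Then (T1) and (T2) hold, and (2) becomes
$$x_j(k+1)=x^\star(k)+\gamma(k)(t_j-t_{i_k})R^ke_1. \tag{15}$$
The points (15) with $j\ne i_k$ are the *trials* of iteration $k$. A *generated point* is a trial or an initial point.

Fix a rule in which $r(k)$ is a function of $(i_0,\dots,i_k)$. A *script* is a sequence of indices with $i_0=1$ and $i_{k+1}=i_k$ whenever $k\equiv2\pmod3$. A change of index *accepts* the corresponding trial. Through (15), a script determines all points without reference to $f$. Its successive centers $z_0=0,z_1,\dots$ lie in the plane spanned by $e_1,e_2$, which we identify with $\mathbb R^2$. We write points of $\mathbb R^3$ as $(z,w)$.

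A script is *admissible* if its centers are bounded and:

1. no accepted trial was generated before the iteration that accepts it;
2. if there are infinitely many centers, no generated point is a subsequential limit of $\{z_t\}$.

*Lemma 5:* Take an admissible script and a bounded $C^\infty$ function $\alpha$ on $\mathbb R^2$. Suppose that $w^2+\alpha(z)w>0$ at every generated point $(z,w)$ with $w\ne0$. Then there is a coercive $C^\infty$ function
$$f(z,w)=\varphi(z)+w^2+\alpha(z)w$$
on which Algorithm 1 follows the script. It satisfies $\|\nabla f(z_t,0)\|\ge|\alpha(z_t)|$.

*Proof:* For each $t$ such that $z_{t+1}$ exists, let $E_t$ consist of the planar points generated up to and including the iteration accepting $z_{t+1}$, with $z_{t+1}$ removed. By admissibility, these finite sets increase, $z_t\in E_t$, and $E_t$ is disjoint from the closure of $\{z_s\mid s>t\}$.

Choose a smooth, compactly supported $\psi_t\ge0$ that equals $1$ on $E_t$ and $0$ on that closure. Choose $\epsilon_t>0$ so that $\epsilon_t\psi_t$ and its derivatives up to order $t$ are bounded by $2^{-t}$. Let $\chi\ge0$ be smooth and coercive and vanish at all centers. Then $\varphi:=\chi+\sum_t\epsilon_t\psi_t$ is smooth and coercive, and
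$$\varphi(z_{t+1})<\varphi(z_t)=\sum_{s\ge t}\epsilon_s\le\varphi(u)\qquad(u\in E_t).$$
If there is a last center, $\varphi$ attains its minimum $0$ there.

Thus every accepted trial improves on the center, and no other planar trial does. A generated point off the plane has the same $z$ as the current center, so it is worse by the hypothesis on $\alpha$. By induction, Algorithm 1 follows the script. Finally, $\partial f/\partial w=\alpha(z)$ on the plane. ∎

The proof of [9, Lemma 4] treats the integer combinations of finitely many vectors as a discrete set. The vectors in question do generate a lattice when $m=2$, but they may generate a dense group when $m\ge3$. The next theorem shows that the conclusion itself can then fail. The use of irrational steps to obtain a nondense orbit recalls Katznelson's $\alpha\beta$-sets [13].

*Theorem 5:* Let $\xi=\sqrt2-1$ and $(t_1,t_2,t_3)=(0,\xi,\xi-1)$, and use (14) and (T3). There is a coercive $C^\infty$ function with distinct values at the initial points such that
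$$\|\nabla f(x^\star(k))\|\ge1/4\qquad\text{for all }k.$$
Hence [9, Th. 2] is false as stated.

*Proof:* *Step 1: The script.* Divide the iterations into blocks $6q,\dots,6q+5$, each starting with index $1$. Assign an axis $c\in\{1,2\}$ to each block. Let $j=2$ if the $c$th coordinate of the center is nonpositive at the start of the block, and let $j=3$ otherwise. Switch to index $j$ in iteration $6q+c-1$ and back to index $1$ in iteration $6q+c+2$.

Consecutive acceptances are at most four iterations apart, so (T3) gives $\gamma(k)\equiv1$. By (15), both acceptances of a block move the center by $t_je_c$. The choice of $j$ keeps the centers in $[-2,2]^2$.

Group the blocks into phases $\ell=1,2,\dots$, with $c=1$ in odd phases and $c=2$ in even phases. End phase $\ell$ after its first block that leaves the $c$th coordinate within $1/\ell$ of $\frac12+\mathbb Z$. Each block adds the irrational number $2\xi$ to that coordinate modulo $1$, so every phase ends.

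*Step 2: Admissibility.* The coordinate adjusted in phase $\ell$ is frozen during phase $\ell+1$. Every subsequential limit of the centers therefore has a coordinate in $\frac12+\mathbb Z$. All coordinates of generated points belong to $\mathbb Z+\xi\mathbb Z$, which is disjoint from $\frac12+\mathbb Z$. This proves requirement 2.

For integers $u_1,u_2,v_1,v_2$, define the *height* of $(u_1+v_1\xi,\,u_2+v_2\xi)$ to be $v_1+v_2$. The center $z_t$ has height $t$, and its planar trials have height at most $t+1$. An earlier occurrence of $z_{t+1}$ would therefore have to be a trial from $z_t$ along the same axis.

Such an iteration exists only when two acceptances are four iterations apart. It then has index $1$ and $R^ke_1=-e_c$, where $c$ is the axis of the coming acceptance. Its trials have height $t-1$. This proves requirement 1.

*Step 3: The function.* Every generated point off the plane has $|w|\ge\xi>1/4$. Apply Lemma 5 with $\alpha\equiv1/4$. The initial values $\varphi(0)+t_j^2-t_j/4$ are distinct. ∎

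The rates of Algorithm 2 are unbounded, because a wide iteration returns from the scale $\delta_q$ to the scale $\Gamma$. The last theorem shows that this feature cannot be avoided in general by rules using the same information. It applies in particular to (T3).

*Theorem 6:* Use (14) with $m=2$ and $(t_1,t_2)=(0,1)$. Let $r(k)$ be any function of $(i_0,\dots,i_k)$ with $0<r(k)\le H$ for a constant $H\ge1$. Then there is a coercive $C^\infty$ function for which
$$\limsup_{k\to\infty}\|\nabla f(x^\star(k))\|>0.$$

*Proof:* Iteration $k$ has a single trial, $x^\star(k)+\gamma(k)v_k$. By (15), $v_0=e_1$, and $v_{k+1}$ equals $Rv_k$ after a rejection and $-Rv_k$ after an acceptance. This has two consequences.

- While trials are rejected, the six directions $\pm e_1,\pm e_2,\pm e_3$ recur cyclically.
- An acceptance followed by two rejections restores the accepted direction. If that direction is $e_1$, the two rejected directions are $-e_2$ and $-e_3$.

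*Step 1: The script.* Put $K=1+H^6$ and $T=4K^2$. The center travels along legs $\ell=1,2,\dots$ whose *forward* directions are $e_1,e_2,-e_1,-e_2$, repeated cyclically. Let
$$J_{-3}=[T,T+1],\qquad J_{-2}=[2,3],\qquad J_{-1}=J_0=[0,1].$$
At the start of leg $\ell$, choose a closed interval $J_\ell\subset J_{\ell-4}$ of length $\eta_\ell\in(0,1/\ell]$ that contains no coordinate of any point generated so far. Accept exactly those forward trials whose moving coordinate does not pass the far end of $J_\ell$. End the leg when the moving coordinate of the center enters $J_\ell$. During the leg, every forward trial of length at most $\eta_\ell$ is accepted. The centers are bounded.

At the start of each leg, its line contains no generated point other than the center. This is clear for leg $1$. For leg $\ell+1$, the choice of $J_\ell$ excludes the points generated before leg $\ell$. A point generated during leg $\ell$ either lies on the line of leg $\ell$, which meets the new line only at the center, or has the moving coordinate of an earlier center of that leg, which is outside $J_\ell$.

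Rejected trials on the line of the current leg lie behind the center or beyond $J_\ell$. Every accepted trial is therefore new, and requirement 1 holds.

*Step 2: Some leg $\ell$ never ends.* Suppose first that it has finitely many acceptances. The script is then admissible. Eventually a forward trial is rejected every six iterations, and its length exceeds $\eta_\ell$. Since $r(k)\le H$, we have $\gamma(k)>\eta_\ell/H^5$ for all large $k$. Thus $\inf_k\gamma(k)>0$, and Lemma 5 applies with a small positive constant $\alpha$.

Suppose instead that the leg has infinitely many acceptances. Its centers converge to a point on its line that is strictly ahead of all of them and not beyond $J_\ell$. This point is never generated, so the script is admissible.

The accepted lengths tend to zero. Once they are at most $\eta_\ell/H^3$, each acceptance is followed by another exactly three iterations later. All but finitely many trials off the plane then have the same sign of $w$. Lemma 5 applies with a nonzero constant $\alpha$ of that sign and sufficiently small modulus.

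*Step 3: Every leg ends.* The four nested sequences of intervals shrink to four numbers, none of which is a coordinate of a generated point. Every center of leg $\ell+1$ has a coordinate in $J_\ell$. Hence every subsequential limit of the centers has one of these four numbers as a coordinate, and the script is admissible.

Consider a center with first coordinate $s$ on a leg of direction $e_1$. The step that reached it has length at most $\max\{3,s\}$, and the next forward trial comes within six iterations. That trial therefore has first coordinate at most $K\max\{3,s\}$. The same bound holds at the initial center because $\gamma(0)\le H$. If $s\le4K$, the bound is at most $T$, so the trial is accepted.

It follows that every such leg has a center in $S:=[3,3K]\times[0,1]$. Moreover, any center in $U:=(2,4K)\times(-1,2)$ is reached by a step in direction $e_1$ and is left three iterations later. Its only trial off the plane has $w<0$.

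Choose a smooth $\alpha$ with values in $[-1,0]$ that equals $-1$ on $S$ and vanishes outside $U$. Lemma 5 gives $\|\nabla f(x^\star(k))\|\ge1$ infinitely often. ∎

## VII. Conclusion

For continuously differentiable functions with compact level sets, a step rate rule that guarantees stationarity of the SPO algorithm exists exactly when Condition 1 holds. Under that condition, Algorithm 2 makes the whole gradient sequence tend to zero. It also has an $O(\varepsilon^{-2})$ bound and a linear local rate under the additional hypotheses of Theorem 2. The earlier rule does not guarantee even a stationary accumulation point for three search points in three dimensions.

These results are theoretical, and no claim is made about practical efficiency. We have not optimized the dependence of the bounds on the dimension, and for aperiodic matrices the constants $N$ and $\sigma$ come from compactness. Estimating them is a natural next problem.

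## Appendix

*Skolem–Mahler–Lech Theorem [14]:* The set of indices at which a complex linear recurrence sequence vanishes is the union of a finite set and finitely many infinite arithmetic progressions.

*Lemma A:* If $R$ is orthogonal and nonresonant, then for all $g,d\in\mathbb R^n$ the sequence $g^\top R^ld$, $l\ge0$, either vanishes identically or has finitely many zeros.

*Proof:* Since $R$ is diagonalizable, the sequence has the form $\sum_ic_i\lambda_i^l$, where the $\lambda_i$ are the distinct eigenvalues. If it has infinitely many zeros, it vanishes on a progression $l=u+vt$, $t\ge0$, with $v\ge1$. By nonresonance, the numbers $\lambda_i^v$ are distinct. The Vandermonde determinant then gives $c_i\lambda_i^u=0$, and so $c_i=0$, for every $i$. ∎
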